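# A SHORT PROOF OF STRONG CONVERGENCE OF A SHRINKING PROJECTION METHOD FOR THE SPLIT COMMON FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $S_1$ and $S_2$ be nonexpansive self-mappings of real Hilbert spaces $H_1$ and $H_2$, let $T:H_1\to H_2$ be bounded and linear, and suppose that

$$\Omega:=\mathrm{Fix}(S_1)\cap T^{-1}(\mathrm{Fix}(S_2))\neq\emptyset .$$

Mai Thi Ngoc Ha proved that a shrinking projection algorithm converges strongly to the point of $\Omega$ nearest to the initial guess. We give a shorter proof under the same hypotheses. Its only estimate is one application of the parallelogram law. The limit is then identified by letting $n\to\infty$ in that estimate and in the two inequalities that define the algorithm. The proof needs no residual estimates, no weak convergence and no variational characterization of the projection.

**Key words:** *Hilbert space, nonexpansive mapping, parallelogram law, shrinking projection method, split common fixed point problem*

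## 1. Introduction

Consider a bounded linear operator $T:H_1\to H_2$ between real Hilbert spaces, and nonempty closed convex sets $K\subset H_1$ and $Q\subset H_2$. The *split convex feasibility problem* (SCFP) asks for a point

$$x^*\in K\cap T^{-1}(Q). \tag{1.1}$$

It goes back to Censor and Elfving [1]; see also [2]. Replacing $K$ and $Q$ by fixed point sets gives the *split common fixed point problem* (SCFPP) [3]. For nonexpansive mappings, Ha [4] solved the SCFPP with a version of the shrinking projection method of Takahashi, Takeuchi and Kubota [5] that does not require $\|T\|$ to be known.

We know of three approaches to the convergence of such methods. The first studies weak cluster points of the iterates [5, 6]. The second, due to Kimura and Takahashi [7], obtains a strong limit from Tsukada's theorem on Mosco convergence [8]. The third and most elementary is that of Bauschke, Chen and Wang [9], and the proof in [4] is of the same kind. It uses the variational characterization of the projection to show that the iterates form a Cauchy sequence, proves that the fixed point residuals tend to zero, and deduces that the limit is a solution.

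In this paper we prove Ha's theorem with neither the variational characterization nor the residual estimates, and we cite no convergence theorem in their place. We keep the Cauchy sequence strategy of [4, 9], and the two devices that shorten it are classical. Applying the parallelogram law to nearest points of nested convex sets is a standard exercise (see, for example, [10]). Passing to the limit in the constraints is the usual argument for cutting plane methods [11, 12], and the constraints are also tested at the limit point in the approach of [7]. Our contribution is to show that these two devices make up the whole proof. Remark 3.4 gives a detailed comparison.

## 2. Preliminaries

Let $H$ be a real Hilbert space. A mapping $S:H\to H$ is *nonexpansive* when $\|Su-Sv\|\le\|u-v\|$ for all $u,v\in H$. Such a mapping is continuous. We write $\mathrm{Fix}(S)=\{u\in H:Su=u\}$.

If a set $C\subset H$ has exactly one point nearest to $x\in H$, we denote that point by $P_Cx$. By the projection theorem, this is the case whenever $C$ is nonempty, closed and convex (see, for example, [13, Section 3]).

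Expanding the squared norms gives, for all $a,b,w\in H$,

$$\|a-w\|\le\|b-w\|\iff 2\langle b-a,w\rangle\le\|b\|^2-\|a\|^2, \tag{2.1}$$

and the parallelogram law

$$\|a-b\|^2=2\|a-w\|^2+2\|b-w\|^2-4\left\|\tfrac{a+b}{2}-w\right\|^2. \tag{2.2}$$

## 3. Main results

Throughout this section, $H_1$ and $H_2$ are real Hilbert spaces and $T:H_1\to H_2$ is bounded and linear. Given $S_1:H_1\to H_1$ and $S_2:H_2\to H_2$, we seek a point of

$$\Omega:=\mathrm{Fix}(S_1)\cap T^{-1}(\mathrm{Fix}(S_2)). \tag{3.1}$$

The algorithm and the three statements below are those of [4].

**Algorithm 3.1.** Choose $x_0\in H_1$ and put $C_0=D_0=H_1$. For $n\ge0$, set

$$
\begin{aligned}
y_n&=S_1x_n,\qquad z_n=S_2Ty_n,\\
C_{n+1}&=\{z\in C_n:\ \|y_n-z\|\le\|x_n-z\|\},\\
D_{n+1}&=\{z\in D_n:\ \|z_n-Tz\|\le\|Ty_n-Tz\|\},\\
x_{n+1}&=P_{C_{n+1}\cap D_{n+1}}x_0 .
\end{aligned}
$$

**Theorem 3.1.** *Suppose that $S_1$ and $S_2$ are nonexpansive and that $\Omega\ne\emptyset$. Then, for every $x_0\in H_1$, Algorithm 3.1 is well defined and $\{x_n\}$ converges strongly to $P_\Omega x_0$.*

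*Proof.* Write $E_n=C_n\cap D_n$.

**Step 1.** The iterates exist.

By (2.1) with $w=z$ and with $w=Tz$, each of the two inequalities in the algorithm defines a closed convex set of points $z$. Every $z\in\Omega$ satisfies both, because $S_1$ and $S_2$ are nonexpansive and fix $z$ and $Tz$, respectively. By induction, the decreasing sets $E_n$ are closed, convex and contain $\Omega$, and $x_n=P_{E_n}x_0$ exists for all $n\geq 0$.

**Step 2.** The iterates converge.

Put $d_n=\|x_n-x_0\|$. If $z\in E_n$, then the midpoint of $z$ and $x_n$ lies in $E_n$, so its distance from $x_0$ is at least $d_n$. Hence (2.2), with $(a,b,w)=(z,x_n,x_0)$, gives

$$\|z-x_n\|^2\le 2\left(\|z-x_0\|^2-d_n^2\right)\qquad\text{for all } z\in E_n. \tag{3.2}$$

Taking $z\in\Omega$ shows that $\{d_n\}$ is bounded. Taking $z=x_m$ with $m\ge n$ gives $\|x_m-x_n\|^2\le2(d_m^2-d_n^2)$. Thus $\{d_n\}$ is nondecreasing, hence convergent, and $\{x_n\}$ is a Cauchy sequence. Let $q$ be its limit.

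**Step 3.** The limit is $P_\Omega x_0$.

The point $z=x_{n+1}$ satisfies the two inequalities in the algorithm. Letting $n\to\infty$ in them, we obtain by continuity

$$\|S_1q-q\|\le\|q-q\|,\qquad \|S_2TS_1q-Tq\|\le\|TS_1q-Tq\|.$$

The first gives $S_1q=q$, and then the second gives $S_2Tq=Tq$. So $q\in\Omega$. Letting $n\to\infty$ in (3.2), we obtain

$$\|z-q\|^2\le2\left(\|z-x_0\|^2-\|q-x_0\|^2\right)\qquad\text{for all } z\in\Omega .$$

Every other point of $\Omega$ is therefore strictly farther from $x_0$ than $q$ is. That is, $q=P_\Omega x_0$. □

The case of a single mapping follows at once.

**Corollary 3.2.** *Let $S$ be a nonexpansive self-mapping of a real Hilbert space $H$ with $\mathrm{Fix}(S)\ne\emptyset$. Choose $x_0\in H$, put $C_0=H$, and set*

$$C_{n+1}=\{z\in C_n:\ \|Sx_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0,\qquad n\ge0.$$

*Then $\{x_n\}$ converges strongly to $P_{\mathrm{Fix}(S)}x_0$.*

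*Proof.* In Theorem 3.1, take $H_1=H_2=H$ and $S_1=S$, and let $S_2$ and $T$ be the identity. Then $D_n=H$ for all $n$, and $\Omega=\mathrm{Fix}(S)$. □

We also recover the convergence result for the SCFP (1.1).

**Theorem 3.3.** *Let $K\subset H_1$ and $Q\subset H_2$ be closed convex sets with $K\cap T^{-1}(Q)\ne\emptyset$. For every $x_0\in H_1$, the iterates of Algorithm 3.1 with $S_1=P_K$ and $S_2=P_Q$ converge strongly to $P_{K\cap T^{-1}(Q)}x_0$.*

*Proof.* The projection onto a nonempty closed convex subset of a Hilbert space is nonexpansive [13, Section 3], and its fixed points are exactly the points of that subset. So Theorem 3.1 applies. □

**Remark 3.4.** The proof of Theorem 3.1 dispenses with the following parts of the earlier arguments.

(a) *The residual estimates.* After finding the limit, the proof in [4] shows in turn that

$$\|x_{n+1}-x_n\|,\quad\|x_{n+1}-y_n\|,\quad\|x_n-y_n\|,\quad\|z_n-Tx_{n+1}\|,\quad\|z_n-Ty_n\|$$

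tend to zero. The proof of [9, Lemma 1.2], which treats one constraint per iteration, contains the analogues of the first three. Step 3 replaces this chain by a substitution of the limit. The substitution uses continuity, which is automatic in Theorem 3.1, whereas [9] also covers certain discontinuous mappings.

(b) *The theory of the projection.* Both [4] and [9] start from the characterization $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$ and derive a Pythagorean inequality from it (Lemma 2.1 in [4], inequality (12) in [9]). Step 2 only compares $x_n$ with one midpoint.

(c) *The structure of the solution set.* In [4] and [9], the limit is identified with a projection onto the solution set that is already known to exist and be unique. This presupposes that the set is closed and convex. Here the existence and uniqueness of $P_\Omega x_0$ come out of Step 3, so no result on the convexity of fixed point sets is needed.

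(d) *The weak topology.* Like [4] and [9], and unlike [5–8], the proof uses no weak compactness, demiclosedness or Mosco convergence.
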